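# Robust spiked random matrices with dependent textures: less noise, a higher detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust spiked model of Couillet (2015), the textures (the noise powers of the snapshots) are independent of the noise directions. We determine what is lost when this independence is dropped. We take one complex Gaussian source with an unknown unstructured direction, and $n$ independent snapshots of dimension $N$ with $N/n\to c$. Each texture may depend on the signal and noise of its own snapshot, but never exceeds its nominal value. Detectors must control false alarms for arbitrary textures.

For unit nominal textures and $c\ge 1/25$, we prove that the detection threshold for the source power is exactly $\sqrt c+1/(8+16\sqrt c)$. It lies strictly above the classical threshold $\sqrt c$ and is attained by the sign covariance matrix. An exact formula also holds, for the same values of $c$, when the nominal noise contains a sufficiently small fraction of impulses of arbitrary size. As $c\to0$, the threshold for unit nominal textures is equivalent to $\kappa/\log(1/c)$ with $\kappa\approx0.265$, while low-degree polynomials of the texture-normalized data fail at every power up to $1/8$. Finally, if the textures are only required to have unit mean, a source of power at least $0.08$ can be made identical in law to pure noise with dependent textures, for all $N$ and $n$.

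## 1. Introduction

Consider $n$ snapshots of dimension $N$, with $N/n\to c$, containing one source of power $p$ in white Gaussian noise of unit power. The largest sample covariance eigenvalue leaves the bulk exactly when $p>\sqrt c$ (Baik et al., 2005). Below this value, no test detects an unstructured source consistently; see Onatski et al. (2013) and Perry et al. (2018) for real data.

Couillet (2015) extended the eigenvalue approach to impulsive noise $\sqrt{\tau_i}w_i$, where the textures $\tau_i$ may have an unbounded law and may contain outliers. His result on Maronna's estimator of scatter has two parts. First, the noise eigenvalues stay asymptotically below a fixed level, however impulsive the noise is. Second, a source of sufficient power creates an eigenvalue above that level, from which its power and angle can be estimated. In Gaussian noise, the required power approaches $\sqrt c$ for suitable weight functions. Later work treated signals of large rank (Kammoun and Alouini, 2014), correlated noise (Terreaux et al., 2026), and the optimal weighting of snapshots of unequal noise power (Hong et al., 2018). In all these models, the textures are independent of the $w_i$.

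The first part of the result does not really need this independence. It rests on bounding the weights given to the normalized snapshots, and under pure noise the normalized snapshots do not involve the textures. For the same reason, the estimator of Tyler (1987) is distribution-free over the generalized elliptical laws of Frahm (2004). One may therefore hope that the second part also extends to dependent textures, perhaps with a better estimator.

We show that it does not, even when the dependence can only *reduce* the noise. Suppose that the snapshots are independent and that $\tau_i\le1$. For $c\ge1/25$, the optimal threshold among detectors that control false alarms for arbitrary textures is

$$
\sqrt c+\frac1{8(1+2\sqrt c)}. \tag{1}
$$

It is attained by a simple robust estimator of scatter, the sign covariance matrix. For small $c$, exhaustive search improves on (1), but the optimal threshold is then of order $1/\log(1/c)$ instead of $\sqrt c$. Thus a weak source needs $\exp((\kappa+o(1))/p)$ snapshots per sensor instead of $p^{-2}$.

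Changes that appear to help the observer are the subject of semirandom models (Blum and Spencer, 1995; Feige and Kilian, 2001). The closest result is due to Moitra et al. (2016), who proved that such changes strictly move the recovery threshold of the stochastic block model. They did not determine its new value, and they asked for semirandom analogues of classical statistical thresholds. The closest model is that of Awasthi and Vijayaraghavan (2017), in which the points of a Gaussian mixture are moved towards their cluster means. They obtain nearly matching bounds on the clustering error for well-separated clusters. Gaps between statistical and computational limits were recently found for Gaussian data with adversarial missingness (Diakonikolas et al., 2026; Verchand et al., 2026). To our knowledge, no exact semirandom threshold was known for a spiked covariance model.

Section 2 sets out the model. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Section 5.

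*Notations:* $X^*$ is the conjugate transpose of $X$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For Hermitian matrices, $\lambda_1(\cdot)$ is the largest eigenvalue and $\preceq$ is the usual order. We write $x_+=\max(x,0)$ and $\delta_x$ for the Dirac mass at $x$. The letter $K$ denotes constants that do not depend on $n$.

## 2. Model and Motivation

We observe $Y=[y_1,\dots,y_n]\in\mathbb C^{N\times n}$, where

$$
y_i=\sqrt p\,a s_i+\sqrt{\tau_i}\,w_i. \tag{2}
$$

**Assumption 1.** The unit vector $a\in\mathbb C^N$ is deterministic and unknown. The variables $s_i\sim\mathcal{CN}(0,1)$, $w_i\sim\mathcal{CN}(0,I_N)$ and $t_i\sim\nu$ are all independent, where $\nu$ is a fixed probability measure on $[1,\infty)$.

**Assumption 2.** As $n\to\infty$, $N/n\to c\in(0,\infty)$.

We call $t_i$ the *nominal texture*. No moment of $\nu$ is required, and $\nu=\delta_1$ corresponds to nominal Gaussian noise. The hypotheses are the following families of laws.

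- $\mathcal H_0$: $p=0$, and the $\tau_i>0$ are arbitrary random variables, which may depend on $w_1,\dots,w_n$.
- $\mathcal H_1(p)$: the source has power $p>0$ and any direction $a$, we have $0<\tau_i\le t_i$, and the quadruples $(s_i,w_i,t_i,\tau_i)$ are independent across $i$.

A sequence of tests $T_n(Y)\in[0,1]$, which may use the values of $p$, $c$ and $\nu$, is called *robust* if $\sup_{\mathcal H_0}\mathrm E T_n\to0$. The optimal threshold is

$$
p_{\rm opt}(c,\nu)=\inf\Big\{p>0:\ \inf_{\mathcal H_1(p)}\mathrm ET_n\to1\text{ for some robust }(T_n)\Big\}.
$$

**Remark 1 (Maronna's estimator).** Couillet (2015) takes $w_i$ of norm $\sqrt N$. Our noise has this form, with textures $\tau_i\|w_i\|^2/N$. Define the sign covariance matrix (see Visuri et al., 2001) by

$$
\hat V_N=\frac Nn\sum_{i=1}^n\frac{y_iy_i^*}{\|y_i\|^2}.
$$

Maronna's estimator $\hat C_N$ is the same sum with data-dependent weights $\omega_i>0$, so that $\hat C_N\preceq(\max_i\omega_i)\hat V_N$. The detection level of Couillet (2015) is $\bar\omega(1+\sqrt c)^2$, where $\bar\omega$ bounds the weights asymptotically under his hypotheses. Replace $\bar\omega$ by $\max(\bar\omega,\max_i\omega_i)$ and multiply the level by $1+\varepsilon$. By Theorem 1 below, the resulting test is robust. Our lower bounds therefore apply to it for every weight function.

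**Remark 2 (A variant with a simple null).** Our lower bounds use members of $\mathcal H_0$ whose textures depend on all the noise vectors. This can be avoided by letting the source power vary. Replace $p$ in (2) by a random $p_i$, require only that $p_i/\tau_i\ge p/t_i$, and keep the snapshots independent. Theorems 1–4 then hold with $\mathcal H_0$ reduced to the single law of white Gaussian noise. Indeed, our tests use only the directions $y_i/\|y_i\|$, and our lower bounds are proved for the vectors $y_i/\sqrt{\tau_i}$, which are admissible observations in this variant.

To see why less noise can hurt, set $\xi_i+\imath\eta_i=\bar s_i\,a^*w_i/|s_i|$. The component of the normalized snapshot along the source is

$$
\zeta_i=\frac{a^*y_i}{\sqrt{\tau_i}}=\frac{s_i}{|s_i|}\Big(\xi_i+\sqrt{p/\tau_i}\,|s_i|+\imath\eta_i\Big). \tag{3}
$$

As $\tau_i$ decreases from $t_i$, this point moves along a half-line. If $\xi_i<-\sqrt{p/t_i}\,|s_i|$, it first approaches the origin, and the choice $\tau_i=p|s_i|^2/\xi_i^2$ makes the in-phase noise cancel the signal. Lemma 1 will show that the smallest possible value of $\mathrm E|\zeta_i|^2$ is $1+B(p)$, where

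$$
B(p)=\int\beta(p/t)\,\nu(dt),\qquad \beta(q)=\frac{(\sqrt{1+q}+\sqrt q)^2-2}{4}.
$$

The function $B$ is continuous and increases strictly from $-1/4$ to $\infty$. We define $p_\star(c,\nu)$ as the solution of

$$
B(p)=\sqrt c.
$$

The inverse of $\beta$ is $b\mapsto b+1/(8+16b)$, so $p_\star(c,\delta_1)$ is given by (1). Since $\beta(1/8)=0$ and $B\le\beta$, we have $p_\star(c,\nu)>1/8$ for all $c$ and $\nu$.

## 3. Main Results

Assumptions 1 and 2 are in force in Theorems 1–4.

### 3.1. The detection threshold

Let $\hat\lambda_1$ be the largest eigenvalue of $\hat V_N$, and let $\hat u_1$ be an associated unit eigenvector.

**Theorem 1 (Sign covariance detector).** *Let $\varepsilon>0$. Each of the following holds with probability tending to one, uniformly over the laws concerned.*

1. *No signal. Under $\mathcal H_0$, $|\hat\lambda_1-(1+\sqrt c)^2|<\varepsilon$.*

2. *Independent snapshots. If $p>p_\star(c,\nu)$, then under $\mathcal H_1(p)$,*
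$$
\hat\lambda_1\ge\Lambda-\varepsilon,\qquad |a^*\hat u_1|\ge1-\frac{1+\sqrt c}{\sqrt\Lambda}-\varepsilon,
$$
*where $\Lambda=(1+B(p))(1+c/B(p))>(1+\sqrt c)^2$.*

3. *Dependent snapshots. If $p>0$ and the textures $\tau_i\le t_i$ may depend on all the snapshots, then $\hat\lambda_1\ge1+B(p)+c-\varepsilon$. The value $1+B(p)+c$ exceeds $(1+\sqrt c)^2$ when $p>p_\star(4c,\nu)$.*

Our main result is the matching lower bound.

**Theorem 2 (Exact threshold).** *For every $c\ge1/25$ there is $\varepsilon_c>0$ with the following property. If $\nu(\{1\})\ge1-\varepsilon_c$ and $p<p_\star(c,\nu)$, then:*

1. *Detection. Every robust sequence of tests satisfies $\inf_{\mathcal H_1(p)}\mathrm ET_n\to0$.*

2. *Estimation. Every unit-norm estimator $\hat a$ that uses only the directions $y_i/\|y_i\|$ satisfies $\inf_{\mathcal H_1(p)}\mathrm E|a^*\hat a|^2\to0$.*

*Consequently $p_{\rm opt}(c,\nu)=p_\star(c,\nu)$ for these $\nu$. In particular,*

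$$
p_{\rm opt}(c,\delta_1)=\sqrt c+\frac1{8(1+2\sqrt c)}\qquad(c\ge1/25).
$$

The law of the impulses, that is, the restriction of $\nu$ to $(1,\infty)$, is arbitrary. For $\nu=\delta_1$, the threshold moves from $0.2$ to $0.289$ at $c=1/25$. It moves from $0.447$ to $0.513$ at $c=1/5$, the ratio used in the simulations of Couillet (2015).

**Remark 3 (The loss comes from the dependence).** Suppose in addition that $(\tau_i,t_i,s_i)$ is independent of $w_i$. Then the proof of Theorem 1, Item 2, applies with $B(p)$ replaced by $p\int t^{-1}\nu(dt)$. For $\nu=\delta_1$, the same robust test then succeeds as soon as $p>\sqrt c$.

### 3.2. Many snapshots per sensor

Some restriction on $c$ is necessary in Theorem 2. Define

$$
H(\kappa)=\frac12\int e^{\kappa/t}\Big(1+\operatorname{erf}\sqrt{\kappa/t}\Big)\nu(dt).
$$

This function increases continuously and strictly from $1/2$ to $\infty$. Let $\kappa_\nu$ solve $H(\kappa_\nu)=1$. For $\nu=\delta_1$, $\kappa_\nu\approx0.265$.

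**Theorem 3 (Small $c$).** *For every $\nu$,*

$$
\lim_{c\to0}\,p_{\rm opt}(c,\nu)\log(1/c)=\kappa_\nu.
$$

*The limit is the same if the textures $\tau_i\le t_i$ may depend on all the snapshots.*

The test in Theorem 3 searches over all directions. The next result shows that polynomial statistics, even of degree proportional to $N$, do not improve on $p_\star$. Let $X$ be the matrix with columns $x_i=y_i/\sqrt{\tau_i}$. It determines the directions of the snapshots, and under $\mathcal H_0$ it equals $W=[w_1,\dots,w_n]$.

**Theorem 4 (Low-degree polynomials).** *Let $c$ and $\nu$ be arbitrary and let $p<p_\star(c,\nu)$. There are $\varepsilon,K>0$ and, for all large $n$, a mixture of members of $\mathcal H_1(p)$ under which*

$$
|\mathrm E\,\Pi(X)|^2\le K\,\mathrm E\,\Pi(W)^2
$$

*for every real polynomial $\Pi$ of degree at most $\varepsilon N$ in the real and imaginary parts of the entries.*

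So the mean of such a statistic moves by only a bounded number of null standard deviations. Bounds of this type are commonly taken as evidence of computational hardness (Bandeira et al., 2020), although they do not prove it. Here the evidence concerns detectors that use only directions, and all detectors in the variant of Remark 2.

### 3.3. Textures constrained only in mean

Couillet (2015) normalizes the textures to have unit mean. If this constraint replaces $\tau_i\le t_i$, the source can be hidden completely.

**Theorem 5 (Exact masking).** *There are $p_0\ge(\log2)^2/6>0.08$ and a function $\tau:\mathbb C^2\to(0,\infty)$ such that the following holds for all $N$, $n$ and $a$. The textures $\tau_i=\tau(s_i,a^*w_i)$ have mean one and finite moments of all orders, and*

$$
\sqrt{p_0}\,as_i+\sqrt{\tau_i}\,w_i=\sqrt{\tau_i}\,w_i',
$$

*where the pairs $(\tau_i,w_i')$ are i.i.d. and $w_i'\sim\mathcal{CN}(0,I_N)$.*

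The same data thus arise from the powers $p_0$ and $0$, with the same textures. Without an independence assumption, the source power is therefore not identifiable. Moreover, the law of any statistic of the directions does not depend on $a$. This includes MUSIC based on the sign covariance matrix or on Tyler's estimator, when $a$ is a steering vector.

## 4. Concluding Remarks

Robust estimators of scatter protect the false alarm rate against any dependence between textures and noise. For a weak source, the detection probability cannot be protected in the same way, even if no snapshot is noisier than its nominal level. In the range of Theorem 2, the loss is known exactly, and no weight function or other robust detector improves on the threshold of the sign covariance matrix.

We have not determined $p_{\rm opt}$ for fixed $c<1/25$, or for fixed $c$ and general $\nu$. The constant $1/25$ is not optimized. If the textures may depend on all the snapshots, then in the range of Theorem 2 we only locate the threshold between $p_\star(c,\nu)$ and $p_\star(4c,\nu)$. Finally, the lower bounds in Theorems 2–4 concern an unstructured direction, while Theorem 5 holds for every prescribed one.

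## 5. Proof of the main results

### 5.1. Notations

Write $x_i=\zeta_ia+g_i$, where $g_i=(I_N-aa^*)w_i$, and let $G=[g_1,\dots,g_n]$. The variables $s_i/|s_i|$, $|s_i|$, $\xi_i$, $\eta_i$, $g_i$ and $t_i$ are independent, and $\xi_i,\eta_i\sim\mathcal N(0,1/2)$. The point of the half-line (3) closest to the origin is

$$
\zeta_i^\circ=\frac{s_i}{|s_i|}\Big(\big(\xi_i+\sqrt{p/t_i}\,|s_i|\big)_++\imath\eta_i\Big).
$$

Whenever $\tau_i\le t_i$,

$$
\Re\big(\zeta_i\overline{\zeta_i^\circ}\big)\ge|\zeta_i^\circ|^2,\qquad\text{and hence}\qquad|\zeta_i|\ge|\zeta_i^\circ|. \tag{4}
$$

Let $\mu_q$ be the law of $\eta_1^2+(\xi_1+\sqrt q|s_1|)_+^2$. Then $|\zeta_i^\circ|^2$ has law $\bar\mu_p=\int\mu_{p/t}\,\nu(dt)$, which increases stochastically with $p$.

Let $\mathbb P_0$ be the law of $W$, with expectation $\mathrm E_0$. For a probability measure $\mu(dy)=f(y)e^{-y}dy$ on $(0,\infty)$, let $\mathbb P_a^\mu$ be the law with density $\prod_if(|a^*x_i|^2)$ with respect to $\mathbb P_0$. Let $\mathbb P^\mu=\int\mathbb P_a^\mu\,da$, where $da$ is the uniform law on the unit sphere. We say that $\mathbb P^\mu$ is *contiguous* if $\mathbb P_0(A_n)\to0$ implies $\mathbb P^\mu(A_n)\to0$.

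We use three classical facts.

**(F1)** In probability, $\max_i|\|w_i\|^2/N-1|\to0$ and $\|W\|^2/n\to(1+\sqrt c)^2$ (Bai and Silverstein, 2010). The same holds for $g_i$ and $G$.

**(F2)** The Laguerre polynomials $L_k$ are orthonormal for $e^{-y}dy$, with $L_0=1$ and $L_1(y)=1-y$. They satisfy $|L_k(y)|\le\min(e^{y/2},L_k(-y))$ for $y\ge0$. For $0\le r<1$ and $u=r/(1-r)$ (Szegő, 1975),

$$
\sum_{k\ge0}r^kL_k(y)=(1+u)e^{-uy},
$$

$$
\mathcal K_r(y,y'):=\sum_{k\ge0}r^kL_k(y)L_k(y')=(1+u)e^{-u(y+y')}I_0\Big(2\sqrt{u(1+u)yy'}\Big).
$$

Here $I_0$ is the modified Bessel function. If $|a^*a'|^2=r$, the pair $(|a^*w_1|^2,|a'^*w_1|^2)$ has density $\mathcal K_r(y,y')e^{-y-y'}$.

**(F3)** For independent uniform unit vectors $a,a'$, the overlap $r=|a^*a'|^2$ has density $(N-1)(1-r)^{N-2}$. In particular, $\mathrm Er^j\le j!/N^j$.

### 5.2. Overall proof strategy

We first compute $\mu_q$ in closed form, and show that suitable textures produce the law $\mathbb P_a^\mu$ for any $\mu$ that dominates $\bar\mu_p$. Theorem 1 follows from (4), a truncation, and the usual leave-one-out resolvent calculation.

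The laws $\mathbb P^\mu$ are hidden-direction distributions, whose analysis by orthogonal polynomials we borrow from Diakonikolas et al. (2017). For Theorem 2, we bound the second moment of the likelihood ratio after truncating the energy in the hidden direction. This conditioning idea was used for the Gaussian spiked model by Perry et al. (2018). In our setting, a rescaling turns the truncated moment into a Gaussian term plus a Laguerre series. The main work is to show that the slack in the Gaussian term absorbs this series at every overlap.

### 5.3. The least favourable law

**Lemma 1.** *Let $q>0$ and $\sigma=\sqrt{q/(1+q)}$. The law $\mu_q$ has mean $1+\beta(q)$, and for $x,y\ge0$,*

$$
\int e^{-xy}\mu_q(dy)=\frac1{2(1+(1+q)x)}\left(1+\frac{1+x/(1+\sigma)}{\sqrt{1+x}}\right), \tag{5}
$$

$$
\mu_q((y,\infty))=\frac12\operatorname{erfc}\sqrt y+\frac12e^{-y/(1+q)}\big(1+\operatorname{erf}(\sigma\sqrt y)\big). \tag{6}
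$$

*Proof.* The vector $(\xi_1,\Re s_1,\Im s_1)$ is isotropic in $\mathbb R^3$. Its squared length $R^2$ has the Gamma law of shape $3/2$. Its polar angle $\phi\in[0,\pi]$ is independent of $R$ and has density $\frac12\sin\phi$. With $\alpha=\arcsin\sigma$,

$$
Z:=\xi_1+\sqrt q|s_1|=R\sqrt{1+q}\cos(\phi-\alpha).
$$

Hence $\mathrm P(Z\le0)=(1-\sigma)/2$. Setting $x'=(1+q)x$, we have

$$
\begin{aligned}
\mathrm E\big[e^{-xZ^2}1_{Z>0}\big]&=\frac12\int_{-\alpha}^{\pi/2}\frac{\sin(v+\alpha)\,dv}{(1+x'\cos^2v)^{3/2}}\\
&=\frac12\left[\frac{\sigma\sin v/(1+x')-\cos\alpha\cos v}{\sqrt{1+x'\cos^2v}}\right]_{-\alpha}^{\pi/2}=\frac{\sigma+\sqrt{1+x}}{2(1+x')}.
\end{aligned}
$$

Since $\mathrm Ee^{-x\eta_1^2}=(1+x)^{-1/2}$, the Laplace transform of $\mu_q$ is

$$
\frac1{2(1+x')}+\frac{1-\sigma}{2\sqrt{1+x}}+\frac{\sigma}{2(1+x')\sqrt{1+x}}. \tag{7}
$$

This equals (5), because $(1-\sigma)(1+q)=1/(1+\sigma)$.

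Let $E$ be a standard exponential variable independent of $\eta_1$. By (7), $\mu_q$ is the mixture of the laws of $(1+q)E$, $\eta_1^2$ and $\eta_1^2+(1+q)E$, with weights $1/2$, $(1-\sigma)/2$ and $\sigma/2$. Its mean is therefore $(1+q)(1+\sigma)/2+1/4=1+\beta(q)$. Conditioning on $\eta_1^2$ gives

$$
\mathrm P\big(\eta_1^2+(1+q)E>y\big)=\operatorname{erfc}\sqrt y+\sigma^{-1}e^{-y/(1+q)}\operatorname{erf}(\sigma\sqrt y),
$$

and (6) follows. ∎

**Lemma 2.** *Let $\mu$ be absolutely continuous and stochastically dominate $\bar\mu_p$. For every $a$, there is a member of $\mathcal H_1(p)$ under which $X\sim\mathbb P_a^\mu$. If $\mathbb P^\mu$ is contiguous, then every robust sequence of tests satisfies $\inf_{\mathcal H_1(p)}\mathrm ET_n\to0$, and $p_{\rm opt}\ge p$.*

*Proof.* The law $\bar\mu_p$ has no atoms. So there is a nondecreasing map $\psi$, with $\psi(y)\ge y$, that sends $\bar\mu_p$ to $\mu$. Choose $\tau_i\le t_i$ so that $\zeta_i$ is the point of the half-line, at or beyond $\zeta_i^\circ$, with $|\zeta_i|^2=\psi(|\zeta_i^\circ|^2)$. This $\tau_i$ is a function of $(\xi_i,\eta_i,|s_i|,t_i)$. By (3), $\zeta_i$ is then circularly symmetric and independent of $g_i$. Thus $X\sim\mathbb P_a^\mu$.

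Now mix these alternatives over uniform $a$. Let $\Gamma(\cdot\mid D)$ be the conditional law, under this mixture, of the norms $(\|y_i\|)_i$ given the directions $D=(y_i/\|y_i\|)_i$. Let $\bar T_n(D)$ be the average of $T_n$ over $\Gamma(\cdot\mid D)$.

Draw $W$, keep its directions $D$, and give its columns new norms drawn from $\Gamma(\cdot\mid D)$. This defines a member of $\mathcal H_0$, so robustness gives $\mathrm E_0\bar T_n\to0$. Since $\bar T_n$ is a bounded function of $X$, contiguity implies that its expectation under $\mathbb P^\mu$ also tends to zero. That expectation is the power of $T_n$ averaged over $a$.

Finally, $\mu$ also dominates $\bar\mu_{p'}$ for every $p'\le p$. Hence $p_{\rm opt}\ge p$. ∎

### 5.4. Proof of Theorem 1

Under $\mathcal H_0$, the textures cancel from $\hat V_N$, and Item 1 follows from (F1).

For Items 2 and 3, it suffices to treat an arbitrary sequence of admissible laws. Let $m=1+B(p)$. Fix a large $M$ and put

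$$
\mathcal I=\{i:|\zeta_i|^2\le M\},\qquad v_i=x_i1_{i\in\mathcal I},\qquad S=\frac1n\sum_iv_iv_i^*.
$$

Since $\|x_i\|^2=|\zeta_i|^2+\|g_i\|^2$, (F1) gives

$$
a^*\hat V_Na\ge(M-o_P(1))\frac{|\mathcal I^c|}n,\qquad \hat V_N\succeq(1-o_P(1))S. \tag{8}
$$

*Item 3.* If $|\mathcal I^c|\ge n(m+c)/M$, the first inequality in (8) suffices. Otherwise, let $z=(\overline{\zeta_i^\circ})_i$, and let $z'$ be $z$ with its entries outside $\mathcal I$ set to zero. With probability tending to one,

$$
\|z-z'\|^2\le\Big(|\mathcal I^c|\sum_i|z_i|^4\Big)^{1/2}\le KnM^{-1/2},
$$

where $K$ does not depend on $M$. By (4),

$$
n\lambda_1(S)\|z'\|^2\ge\|Xz'\|^2\ge\|z'\|^4+\big(\|Gz\|-\|G\|\,\|z-z'\|\big)_+^2.
$$

We have $\|z\|^2/n\to m$ in probability. As $z$ is independent of $G$, we also have $\|Gz\|^2/(n\|z\|^2)\to c$. Taking $M$ large proves Item 3.

*Item 2.* Let $\Sigma_i=\mathrm Ev_iv_i^*$ and $\varpi_n=\mathrm E|\mathcal I|/n$. Let $\alpha_n$ be the largest eigenvalue of $\bar\Sigma=\frac1n\sum_i\Sigma_i$, with unit eigenvector $u$. For any unit vector $u'$,

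$$
|u'^*v_i|\le\sqrt M+|u'^*g_i|. \tag{9}
$$

So $\|\Sigma_i\|$ and $\alpha_n$ are bounded. Passing to subsequences, we may assume that $\varpi_n\to\varpi$ and $\alpha_n\to\alpha$. By independence, $|\mathcal I|/n\to\varpi$ in probability.

If $1-\varpi\ge\Lambda/M$, the eigenvalue bound follows from (8). Assume therefore that $1-\varpi<\Lambda/M$. By (4) and the Cauchy–Schwarz inequality,

$$
\alpha_n\ge a^*\bar\Sigma a\ge m-\big((1-\varpi_n)\,\mathrm E|\zeta_1^\circ|^4\big)^{1/2}. \tag{10}
$$

Thus $\alpha>1+\sqrt c$ when $M$ is large.

For $z>0$, let $Q=(S+zI_N)^{-1}$, and let $Q_i$ be the same matrix with $v_i$ removed. The Sherman–Morrison formula gives

$$
0\preceq Q_i-Q\preceq\tfrac1nQ_iv_iv_i^*Q_i,\qquad \operatorname{tr}(Q_i-Q)\le1/z,
$$

$$
I_N=zQ+\frac1n\sum_i\frac{Q_iv_iv_i^*}{1+\frac1nv_i^*Q_iv_i}. \tag{11}
$$

The matrix $Q_i$ is independent of the $i$-th snapshot, so $\|\mathrm EQ_i-\mathrm EQ\|=O(1/n)$. By (9) and the Efron–Stein inequality, $u^*Qu$ and $\frac1n\operatorname{tr}Q$ both have variance $O(1/n)$.

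Let $d_n=\frac1n\mathrm E\operatorname{tr}Q$. Given $Q_i$, the Gaussian quadratic form $g_i^*Q_ig_i$ has mean $\operatorname{tr}Q_i+O(1)$ and variance $O(n)$. Since $\|v_i-g_i\|^2\le M$ for $i\in\mathcal I$, it follows that

$$
\tfrac1nv_i^*Q_iv_i=1_{i\in\mathcal I}\,(d_n+\varepsilon_i),\qquad \max_i\mathrm E\varepsilon_i^2=O(1/n).
$$

Insert this into (11). Taking the expected trace, and then the expected quadratic form at $u$, and using (9) to bound the errors, we obtain

$$
c=zd_n+\frac{\varpi d_n}{1+d_n}+o(1),\qquad 1=z\,\mathrm Eu^*Qu+\frac{u^*(\mathrm EQ)\bar\Sigma u}{1+d_n}+o(1).
$$

Hence $d_n$ converges to the unique positive root $d=d(z)$ of $c=zd+\varpi d/(1+d)$. Since $\bar\Sigma u=\alpha_nu$,

$$
u^*Qu\to\Big(z+\frac{\alpha}{1+d(z)}\Big)^{-1}\quad\text{in probability}. \tag{12}
$$

Suppose that $\mathrm P(\lambda_1(S)\le\lambda_0)$ does not tend to zero. Along a subsequence, we can then choose realizations with $\lambda_1(S)\le\lambda_0$ for which (12) holds at every rational $z>0$. By Helly's theorem, the limit in (12) equals $\int(x+z)^{-1}\varrho(dx)$ for a probability measure $\varrho$ on $[0,\lambda_0]$.

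Put $h=-d/(1+d)$ and $\lambda(h)=(1+h)(\varpi+c/h)$. The equation for $d$ reads $z=-\lambda(h)$. Therefore, for small $h<0$,

$$
\int\frac{\varrho(dx)}{x-\lambda(h)}=\frac1{(1+h)(\alpha-\varpi-c/h)}. \tag{13}
$$

Both sides are analytic near $h=0$. Let $h_0=c/(\alpha-\varpi)<\sqrt c$. The function $\lambda$ decreases on $(0,h_0]$. If $\lambda_0<\lambda(h_0)$, then (13) extends analytically to $(0,h_0)$. As $h\uparrow h_0$, its left side stays bounded while its right side diverges, which is impossible. Hence

$$
\lambda_0\ge\lambda(h_0)=\alpha+c+\frac{c\varpi}{\alpha-\varpi}.
$$

The right side increases with $\alpha$ on $(1+\sqrt c,\infty)$, and it equals $\Lambda$ at $(\alpha,\varpi)=(m,1)$. By (10), it is at least $\Lambda-\varepsilon/2$ for large $M$. Together with (8), this proves the eigenvalue bound.

For the eigenvector, note that the compression of $\hat V_N$ to $a^\perp$ is at most $\frac Nn\sum_ig_ig_i^*/\|g_i\|^2$. Splitting $\hat u_1$ along $a$ and $a^\perp$ and using (F1) gives

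$$
\hat\lambda_1^{1/2}=\|\hat V_N^{1/2}\hat u_1\|\le|a^*\hat u_1|\,\hat\lambda_1^{1/2}+1+\sqrt c+o_P(1).
$$

This completes the proof. ∎

Inequality (10) only requires that $|\zeta_i|^2$ stochastically dominate a fixed law with mean $m$ and finite variance. In the setting of Remark 3, the monotonicity of noncentral chi-square laws shows that $|\zeta_i|^2$ dominates $|a^*w_i+\sqrt{p/t_i}\,s_i|^2$. This proves that remark.

### 5.5. Proof of Theorem 2

We start with a criterion for contiguity.

**Lemma 3.** *Let $\mu$ be absolutely continuous with mean $m=1+b$, where $0<b<\sqrt c$. Assume that $\int e^{y/(2m)}\mu(dy)<\infty$, and that $\ell_k=\int L_k(y/m)\mu(dy)$ satisfies*

$$
k\ell_k^2\le C(b):=\frac{b^2}m\min\Big(1,\frac{m+1}{m^2}\Big)\qquad(k\ge2). \tag{14}
$$

*Then $\mathbb P^\mu$ is contiguous. Moreover, if $a$ is uniform and $X\sim\mathbb P_a^\mu$, then $\mathrm E|a^*\hat a(X)|^2\to0$ for every unit-norm estimator $\hat a$.*

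*Proof.* Define

$$
F_a=\prod_if(|a^*x_i|^2)\cdot1\Big\{\sum_i|a^*x_i|^2\le nm+n^{3/4}\Big\}.
$$

By Chebyshev's inequality, the truncation removes a $\mathbb P_a^\mu$-mass $o(1)$, uniformly in $a$. For $r=|a^*a'|^2\in(0,1)$ and any $\lambda\ge0$, (F2) gives

$$
\mathrm E_0F_aF_{a'}\le e^{2\lambda(nm+n^{3/4})}\Big(\iint\mathcal K_r(y,y')e^{-\lambda(y+y')}\mu(dy)\mu(dy')\Big)^n. \tag{15}
$$

Let $u=r/(1-r)$, and define $v>u$ by $v(1+v)=m^2u(1+u)$. Set

$$
\rho=\frac v{1+v},\qquad\lambda=\frac vm-u,\qquad\omega=\frac{1+v}{1+u}.
$$

Since $\omega v=m^2u$ and $1<\omega<v/u$, we have $1<\omega<m$. Solving for the other variables in terms of $\omega$ gives

$$
u=\frac{\omega(\omega-1)}{m^2-\omega^2},\qquad r=\frac{\omega(\omega-1)}{m^2-\omega},\qquad\rho=\frac{m^2(\omega-1)}{\omega(m^2-\omega)},\qquad\lambda=\frac{\omega-1}{m+\omega}. \tag{16}
$$

In particular, $0\le\lambda\le br$. The closed form in (F2) shows that

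$$
\mathcal K_r(y,y')e^{-\lambda(y+y')}=\omega^{-1}\mathcal K_\rho(y/m,y'/m).
$$

The exponential moment of $\mu$ allows termwise integration, and $\ell_1=0$. So the double integral in (15) equals $\omega^{-1}(1+\sum_{k\ge2}\ell_k^2\rho^k)$. By (14),

$$
\log\mathrm E_0F_aF_{a'}\le2brn^{3/4}+n\Big[2v-2mu-\log\omega+C(b)\Big(\log(1+v)-\frac v{1+v}\Big)\Big]. \tag{17}
$$

We claim that the bracket is at most $b^2\log(1+u)$. Regard

$$
\Delta=b^2\log(1+u)-2v+2mu+\log\omega
$$

as a function of $v$. It vanishes at $v=0$, so it suffices to prove that $\Delta'(v)\ge C(b)v/(1+v)^2$. Using $du/dv=(1+2v)/(m^2(1+2u))$, then $b^2-1+2m=m^2$, and then (16), we find

$$
\begin{aligned}
\Delta'(v)&=(1+2v)\left[\frac{1+2u/m}{(1+u)(1+2u)}-\frac1{1+v}\right]\\
&=\frac{1+2v}{1+2u}\cdot\frac{\omega-1}{1+v}\left(1-\frac{2\omega}{m(m+\omega)}\right).
\end{aligned}
$$

The first factor is at least $1$, and the last is at least $1-1/m=b/m$. The function $\omega(m^2-\omega)$ is concave, so its minimum on $[1,m]$ is at an endpoint. Therefore

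$$
\omega-1=\rho\,\frac{\omega(m^2-\omega)}{m^2}\ge\frac v{1+v}\,b\min\Big(1,\frac{m+1}{m^2}\Big).
$$

This proves the claim.

Since $1+u=1/(1-r)$ and $r\le-\log(1-r)$, (17) now gives

$$
\mathrm E_0F_aF_{a'}\le(1-r)^{-nb^2-2bn^{3/4}}.
$$

Put $N'=N-1-nb^2-2bn^{3/4}$, which is equivalent to $n(c-b^2)$. By (F3), for large $n$,

$$
\mathrm E_0\Big(\int F_a\,da\Big)^2\le\frac{N-1}{N'}=O(1),\qquad \mathrm E_0\Big\|\int aa^*F_a\,da\Big\|_F^2\le\frac{N-1}{N'(N'+1)}=O(1/n).
$$

The first bound gives $\mathbb P^\mu(A)\le o(1)+K\,\mathbb P_0(A)^{1/2}$ for every event $A$. The second gives

$$
\mathrm E|a^*\hat a|^2\le o(1)+\mathrm E_0\Big\|\int aa^*F_a\,da\Big\|_F\to0.\qquad∎
$$

We next estimate the Laguerre coefficients of the least favourable law.

**Lemma 4.** *Let $q>0$ and $m\ge1$. Set $\sigma=\sqrt{q/(1+q)}$, $h=1/(1+\sigma)$, $\gamma=(1+q)/m-1$ and $\ell_k(q,m)=\int L_k(y/m)\mu_q(dy)$. For $k\ge1$,*

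$$
\ell_k(q,m)=d_k-\gamma\,\ell_{k-1}(q,m), \tag{18}
$$

*where the numbers $d_k$ satisfy $d_{k+1}\ge(1-h/m)d_k$ and*

$$
0\le d_k\le\frac h{2\sqrt{\pi m\big(k-1+m(\sigma+\frac12)\big)}}\le\frac1{\sqrt k}. \tag{19}
$$

*Proof.* Let $U$ have the arcsine density $1/(\pi\sqrt{v(1-v)})$ on $(0,1)$. Then $\mathrm EU=1/2$ and $\mathrm E(1+xU)^{-1}=(1+x)^{-1/2}$.

For small $\rho>0$, put $x=\rho/(m(1-\rho))$. Termwise integration of the generating function in (F2) is justified by $|L_k(y)|\le L_k(-y)$ and (6). Since $(1-\rho)(1+(1+q)x)=1+\gamma\rho$, formula (5) gives

$$
(1+\gamma\rho)\sum_{k\ge0}\ell_k(q,m)\rho^k=\frac12\Big(1+\mathrm E\frac{1+hx}{1+xU}\Big)=1+\frac\rho{2m}\mathrm E\frac{h-U}{1-\rho(1-U/m)}.
$$

This is (18), with

$$
d_k=\frac1{2m}\mathrm E\big[(h-U)(1-U/m)^{k-1}\big].
$$

We have $d_1=(h-\frac12)/(2m)>0$ and

$$
d_{k+1}-(1-h/m)d_k=\frac1{2m^2}\mathrm E\big[(h-U)^2(1-U/m)^{k-1}\big]\ge0.
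$$

So all the $d_k$ are nonnegative. Bernoulli's inequality gives $h-v\le h(1-v)^{1+\sigma}$ on $[0,1]$. Hence

$$
d_k\le\frac h{2\pi m}\int_0^\infty v^{-1/2}\exp\Big(-v\Big(\sigma+\frac12+\frac{k-1}m\Big)\Big)dv,
$$

which yields (19). ∎

We can now prove Theorem 2. Fix $c\ge1/25$, and consider first the reference point

$$
(p,m)=\big(p_\star(c,\delta_1),\,1+\sqrt c\big),\qquad b=m-1\ge1/5.
$$

For $q=p$, the parameters of Lemma 4 are

$$
\sigma=\frac{1+4b}{3+4b}\ge\frac9{19},\qquad h\le\frac{19}{28},\qquad\gamma=\frac1{8m(1+2b)}.
$$

Also, $mC(b)=\min\big(b^2,\,b^2(b+2)/(1+b)^2\big)$ increases with $b$ and equals $0.04$ at $b=1/5$. Therefore

$$
0<\gamma<\frac18<1-\frac hm,\qquad m\Big(\sigma+\frac12\Big)>1,\qquad\frac{h^2}{4\pi}<0.037,\qquad mC(b)>0.039. \tag{20}
$$

These strict inequalities persist for $(p,m)$ in a small compact neighbourhood $\mathcal U$ of the reference point.

Let $(p,m)\in\mathcal U$. The sequence

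$$
\ell_k'=\ell_k(p,m)-(-\gamma)^{k-1}\ell_1(p,m)
$$

satisfies $\ell_1'=0$ and $\ell_{k+1}'=d_{k+1}-\gamma\ell_k'$. Since $d_{k+1}\ge\gamma d_k$, induction gives $0\le\ell_k'\le d_k$. By (19), (20) and $\sqrt k\,\gamma^{k-1}\le1$,

$$
\sqrt k\,|\ell_k(p,m)|\le\sqrt{0.037/m}+|\ell_1(p,m)|. \tag{21}
$$

For $0<q\le p$, the parameter $\gamma$ lies in $[1/m-1,1/8]$. Thus $|\gamma|\le\gamma_0<1$ uniformly on $\mathcal U$, and (18)–(19) give

$$
|\ell_k(q,m)|\le\gamma_0^k+\sum_{j=1}^k\gamma_0^{k-j}j^{-1/2}\le K/\sqrt k, \tag{22}
$$

where $K$ depends only on $c$.

Now let $\nu(\{1\})=1-\varepsilon$. Since $-1/4\le\beta(p/t)\le\beta(p)$,

$$
0\le\beta(p)-B(p)\le\varepsilon\big(\beta(p)+\tfrac14\big).
$$

Suppose that $\varepsilon$ is small enough, depending only on $c$. Then $(p,1+B(p))\in\mathcal U$ for all $p<p_\star(c,\nu)$ sufficiently close to $p_\star(c,\nu)$. For such $p$, take $\mu=\bar\mu_p$, which has mean $m=1+B(p)<1+\sqrt c$. We have

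$$
|\ell_1(p,m)|=\frac{\beta(p)-B(p)}m\le K\varepsilon.
$$

Integrating (21) and (22) against $\nu$ gives

$$
\sqrt k\,\Big|\int L_k(y/m)\,\bar\mu_p(dy)\Big|\le\sqrt{0.037/m}+K\varepsilon.
$$

By (20), this is at most $\sqrt{C(b)}$ for $\varepsilon\le\varepsilon_c$, with $\varepsilon_c>0$ depending only on $c$. The exponential moment required by Lemma 3 is finite by (6), since $1+p<9m/8$.

Lemmas 2 and 3 now give both items of the theorem for these $p$. They also give them for all smaller powers, using the same $\mu$. Theorem 1 supplies the inequality $p_{\rm opt}\le p_\star$. ∎

### 5.6. Proof of Theorem 3

Let $R_p(y)=e^y\bar\mu_p((y,\infty))$ and $J(y)=\frac12e^y\operatorname{erfc}\sqrt y$. For $q=p/t$ and $t\ge1$, we have $p/((1+p)t)\le\sigma^2\le p/t$. So (6) gives

$$
H\big(py/(1+p)\big)\le R_p(y)\le J(y)+H(py). \tag{23}
$$

*Lower bound.* Fix $0<\kappa'<\kappa<\kappa_\nu$. Let $p=\kappa'/\log(1/c)$ and $y_0=\kappa/p$. We first show that $R_p\le1$ on $[0,y_0]$ when $c$ is small.

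Since $J(y)=\pi^{-1/2}\int_0^\infty e^{-v^2-2v\sqrt y}dv$, the function $J$ decreases from $1/2$ to $0$, with strictly negative derivative in $\sqrt y$. Choose $y_1$ with $J(y_1)\le1-H(\kappa)$. Then (23) gives $R_p\le1$ on $[y_1,y_0]$. On $[0,y_1]$, we have $J(y)\le\frac12-K^{-1}\sqrt y$ and $H(py)\le\frac12+K\sqrt{py}$, with $K$ independent of $p\le1$. So $R_p\le1$ there too when $p$ is small.

Let $\mu(dy)=f(y)e^{-y}dy$ be the law with tail function $e^{-y}\max(1,R_p(y))$. It dominates $\bar\mu_p$, and $f=1$ on $[0,y_0]$. By (6), its Lebesgue density is at most $2e^{-y/(1+p)}$ for $y\ge1$. Thus, for small $c$,

$$
\chi^2:=\int(f-1)^2e^{-y}dy\le4\int_{y_0}^\infty e^{-y(1-p)/(1+p)}dy=O(c^{\kappa/\kappa'})<c.
$$

By (F2) and Bessel's inequality,

$$
\iint\mathcal K_r\,d\mu\,d\mu\le1+r\chi^2\le(1-r)^{-\chi^2}.
$$

By (F3), $d\mathbb P^\mu/d\mathbb P_0$ therefore has a bounded second moment under $\mathbb P_0$. So $\mathbb P^\mu$ is contiguous, and Lemma 2 gives $p_{\rm opt}\ge\kappa'/\log(1/c)$.

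*Upper bound.* Now fix $\kappa'>\kappa>\kappa_\nu$, and define $p$ and $y_0$ by the same formulas. By (23), there is $\gamma>0$ such that $R_p(y_0)\ge1+3\gamma$ for all small $c$. Consider the statistic

$$
Z_n=\sup_{\|u\|=1}\frac1n\#\big\{i:\ N|u^*y_i|^2>y_0\|y_i\|^2\big\}.
$$

Under the alternative, take $u=a$. The ratio $|\zeta_i|^2/(|\zeta_i|^2+\|g_i\|^2)$ increases with $|\zeta_i|$. Hence (4), (F1) and the law of large numbers give

$$
Z_n\ge(1+3\gamma)e^{-y_0}-o_P(1).
$$

This holds however the textures depend on the snapshots.

Under $\mathcal H_0$, we may replace $y_i$ by $w_i$. Take an $e^{-y_0}$-net of the unit sphere with at most $(3e^{y_0})^{2N}$ points. By (F1), with probability tending to one, $\|W\|^2\le4n$ and every index counted for any $u$ satisfies $|u^*w_i|>\sqrt{y_0}-1/y_0$.

Let $u'$ be the net point nearest to $u$. The number of indices with $|(u-u')^*w_i|>1/y_0$ is then at most $4ny_0^2e^{-2y_0}$, which is below $\gamma ne^{-y_0}$ for small $c$. Every other counted index satisfies

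$$
|u'^*w_i|>\sqrt{y_0}-2/y_0.
$$

For fixed $u'$, these events are independent, and each has probability at most $(1+\gamma/2)e^{-y_0}$ for small $c$. By the Chernoff bound, more than $(1+\gamma)ne^{-y_0}$ of them occur with probability at most $\exp(-k_\gamma ne^{-y_0})$, where $k_\gamma>0$ depends only on $\gamma$. The union bound over the net tends to zero provided that

$$
2c(y_0+\log3)<k_\gamma e^{-y_0}=k_\gamma c^{\kappa/\kappa'},
$$

which holds for small $c$. The test $1\{Z_n>(1+2\gamma)e^{-y_0}\}$ is therefore robust, and its power tends to one. Letting $\kappa'\to\kappa_\nu$ in both bounds completes the proof. ∎

### 5.7. Proof of Theorem 4

Choose $p'\ge p$ with $0\le B(p')<\sqrt c$, and let $\mu=\bar\mu_{p'}$. By Lemma 2, $\mathbb P^\mu$ is the law of $X$ under a mixture of members of $\mathcal H_1(p)$.

Let $\ell_k=\int L_k\,d\mu$. Then $\ell_1=-B(p')$, and Lemma 4 with $m=1$ gives $|\ell_k|\le(1+p')^k$. Fix $c'\in(\ell_1^2,c)$, and choose $K_0$ so that $\ell_k^2\le c'K_0^{k-1}/k$ for all $k\ge1$. The series $\Phi(z)=\sum_k\ell_k^2z^k$ is then dominated, coefficient by coefficient, by

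$$
\exp\Big(\sum_{k\ge1}\frac{c'K_0^{k-1}z^k}k\Big)=(1-K_0z)^{-c'/K_0}.
$$

Hence the coefficient $\Phi_j$ of $z^j$ in $\Phi(z)^n$ is at most $(nc'+jK_0)^j/j!$.

Let $\Pi$ have degree at most $2D$. Its conditional expectation given $(|a^*x_i|^2)_i$ is the same under $\mathbb P_a^\mu$ and $\mathbb P_0$. By circular symmetry, it is a polynomial of degree at most $D$ in these variables. So the expectation of $\Pi$ under $\mathbb P_a^\mu$ equals $\mathrm E_0[\Pi F_a^D]$, where

$$
F_a^D=\sum_{k_1+\dots+k_n\le D}\ \prod_i\ell_{k_i}L_{k_i}(|a^*x_i|^2).
$$

By (F2) and (F3),

$$
\mathrm E_0\Big(\int F_a^D\,da\Big)^2=\sum_{j\le D}\Phi_j\,\mathrm Er^j\le\sum_{j\le D}\Big(\frac{nc'+DK_0}N\Big)^j.
$$

This is bounded if $D\le\varepsilon N$ with $\varepsilon K_0<1-c'/c$. The Cauchy–Schwarz inequality completes the proof. ∎

### 5.8. Proof of Theorem 5

Let $\varphi$ and $\Psi$ be the density and the tail function of the standard normal law. Put $Z_i=\sqrt2\,\xi_i$, and define $Z_i'>Z_i$ by $\Psi(Z_i')=\Psi(Z_i)/2$. Then $\Psi(Z_i')$ is uniform on $(0,1/2)$, so $Z_i'$ has the law of $|Z_i|$. Let $D_i=Z_i'-Z_i$.

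The ratio $\varphi/\Psi$ is increasing. For $x\ge0$ it is at most $(x+\sqrt{x^2+4})/2$ (Birnbaum, 1942), hence at most $\sqrt{x^2+2}$. Therefore

$$
\log2=\int_{Z_i}^{Z_i'}\frac{\varphi(x)}{\Psi(x)}dx\le D_i\sqrt{Z_i'^2+2}.
$$

So $D_i^{-1}$ has finite moments of all orders, and $\mathrm ED_i^{-2}\le3/(\log2)^2$. Set

$$
p_0=\frac1{2\,\mathrm ED_1^{-2}},\qquad\tau_i=\frac{2p_0|s_i|^2}{D_i^2}.
$$

Since $D_i$ is independent of $s_i$, we have $\mathrm E\tau_i=1$. By (3),

$$
\zeta_i=\frac{s_i}{|s_i|}\Big(\frac{Z_i'}{\sqrt2}+\imath\eta_i\Big).
$$

This variable is circularly symmetric and independent of $g_i$, and its squared modulus has the law of $\xi_i^2+\eta_i^2$. Hence $w_i'=\zeta_ia+g_i$ has law $\mathcal{CN}(0,I_N)$, and $y_i=\sqrt{\tau_i}\,w_i'$. ∎

## References

Awasthi, P., Vijayaraghavan, A., 2017. Clustering semi-random mixtures of Gaussians. arXiv:1711.08841.

Bai, Z., Silverstein, J. W., 2010. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

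Baik, J., Ben Arous, G., Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Bandeira, A. S., Kunisky, D., Wein, A. S., 2020. Computational hardness of certifying bounds on constrained PCA problems. *Proc. ITCS*.

Birnbaum, Z. W., 1942. An inequality for Mill's ratio. *Ann. Math. Statist.* 13, 245–246.

Blum, A., Spencer, J., 1995. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* 19, 204–234.

Couillet, R., 2015. Robust spiked random matrices and a robust G-MUSIC estimator. *J. Multivariate Anal.* 140, 139–161. arXiv:1404.7685.

Diakonikolas, I., Kane, D. M., Pittas, T., 2026. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

Diakonikolas, I., Kane, D. M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

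Feige, U., Kilian, J., 2001. Heuristics for semirandom graph problems. *J. Comput. System Sci.* 63, 639–671.

Frahm, G., 2004. *Generalized Elliptical Distributions: Theory and Applications*. Ph.D. thesis, Universität zu Köln.

Hong, D., Fessler, J. A., Balzano, L., 2018. Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862.

Kammoun, A., Alouini, M.-S., 2014. The random matrix regime of Maronna's M-estimator for observations corrupted by elliptical noises. arXiv:1412.8344.

Moitra, A., Perry, W., Wein, A. S., 2016. How robust are reconstruction thresholds for community detection? *Proc. STOC*. arXiv:1511.01473.

Onatski, A., Moreira, M. J., Hallin, M., 2013. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

Perry, A., Wein, A. S., Bandeira, A. S., Moitra, A., 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

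Szegő, G., 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Terreaux, E., Jay, E., Pascal, F., Ovarlez, J.-P., 2026. A robust framework for model order selection in correlated large-dimensional CES noise. arXiv:2606.06426.

Tyler, D. E., 1987. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

Verchand, K. A., Pensia, A., Haque, S., Kuditipudi, R., 2026. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

Visuri, S., Oja, H., Koivunen, V., 2001. Subspace-based direction-of-arrival estimation using nonparametric statistics. *IEEE Trans. Signal Process.* 49, 2060–2073.
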